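\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\begin{center}
{\Large\bf Optimal Investment in a Dual Risk Model:\\ A Proof without Time Change}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the dual risk model of Fahim and Zhu, a company with wealth $x$ that spends at rate $c$ on research pays $\rho(x)+c$ per unit time and receives i.i.d.\ positive profits with intensity $F(x,c)$. The functions $\rho$ and $F$ are positive and nondecreasing. Their main theorem says that a feedback strategy minimizing $(\rho(x)+c)/F(x,c)$ at every $x$, if there is one, minimizes the ruin probability. We give a short and complete proof by one inequality and an induction on the number of profits. It uses no random time change, no comparison theorem for differential equations and no continuity of the coefficients.
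\end{abstract}

\section{Introduction}

The surplus of an insurer in the Cram\'er--Lundberg model rises steadily and drops at each claim. Reversing both signs gives the dual risk model
\begin{equation}
dX_t=-\rho\,dt+dJ_t,\qquad X_0=x>0,
\end{equation}
in which $\rho>0$ is a running cost and the compound Poisson process $J$ records occasional profits. It describes a company that lives on its discoveries. Dividend problems for this model were treated by Avanzi et al.\ \cite{Avanzi} and Afonso et al.\ \cite{Afonso}, among others. Zhu \cite{Zhu} let the cost and the intensity of profits depend on the wealth.

Fahim and Zhu \cite{FZ} added a control: spending at rate $c$ raises the cost to $\rho(x)+c$ and the intensity to $F(x,c)$. By their Theorem~1, the ruin probability is minimized by choosing $c$ to minimize the ratio of these two quantities, provided that the minimum exists. Their proof, the only one of the general statement known to us, applies Meyer's time change theorem \cite{Meyer} to turn the arrivals into a unit Poisson process. The ratio then appears as the downward drift, and optimality is read off from this. That last step, which is left implicit, amounts to coupling two time-changed processes and comparing their paths under a drift that may be discontinuous.

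Ratio rules are well known in related models. Pestien and Sudderth \cite{PS} showed that a controlled diffusion is most likely to reach a goal when drift over variance is maximal. B\"auerle and Bayraktar \cite{BB} derived this rule from a time change and a pathwise comparison, for a locally Lipschitz optimal ratio of linear growth. Klinge and Schmeck \cite{KS} obtained a ratio rule for prevention in the classical risk model from a Hamilton--Jacobi--Bellman equation and a verification theorem. For uncontrolled queues, Bekker et al.\ \cite{BBBK} showed that models with the same ratio of arrival rate to service speed have proportional stationary workload distributions.

In this paper, we prove the theorem of Fahim and Zhu directly from the definition of intensity, so that neither the time change nor the comparison of paths is needed. We look at the wealth only when a profit arrives. The minimizing strategy makes each fall between two profits stochastically as small as possible, and induction does the rest. The criterion is due to \cite{FZ}, and the induction is the classical one for stochastically monotone chains; see Kalmykov \cite{Kalmykov}, Daley \cite{Daley} and O'Brien \cite{OBrien}. What we add is inequality \eqref{eq:key}, which lets that induction run for an arbitrary history-dependent strategy. The separate results of \cite{FZ} on investment in a market index are not considered here.

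Section~\ref{sec:model} sets out the model. Section~\ref{sec:min} states and proves the theorem, and then turns to a state-dependent example (Section~\ref{sec:example}) and to the state-independent case (Section~\ref{sec:indep}).

\section{The Controlled State-Dependent Dual Risk Model}\label{sec:model}

Let $\rho(x)$ and $F(x,c)$ be nonnegative Borel functions of $x,c\ge0$, nondecreasing in each variable, and put $\lambda(x):=F(x,0)$. The rates in \cite{FZ} are positive. We need slightly less:
\begin{equation}\label{eq:positive}
\rho(x)>0\ \text{ and }\ \lambda(x)>0\quad\text{for $x>0$},\qquad \rho(0)+\lambda(0)>0.
\end{equation}

A \emph{strategy} is a nonnegative predictable process $C$ together with a wealth process satisfying
\begin{equation}\label{eq:X}
dX_t=-(\rho(X_t)+C_t)\,dt+dJ_t,\qquad X_0=x>0,\qquad J_t=\sum_{n:\,\tau_n\le t}Y_n .
\end{equation}
Here $\tau_n$ is the arrival time of the $n$-th profit, and $\tau_0:=0$. The profits $Y_n>0$ have a common law, and $Y_n$ is independent of $\mathcal F_{\tau_n-}$ given that it arrives. The process stops at the ruin time $\tau^C:=\inf\{t:X_t\le0\}$, and $\tau_n:=\infty$ if no $n$-th profit has arrived by then. If infinitely many profits arrive in finite time, the process ends without ruin.

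The arrivals have intensity $F(X_t,C_t)$. By definition \cite[Chapter~II]{Bremaud}, this means that for every predictable $H\ge0$,
\begin{equation}\label{eq:intensity}
\E\sum_{n\ge1:\,\tau_n<\infty}H_{\tau_n}=\E\int H_t\,F(X_t,C_t)\,dt,
\end{equation}
where the integral runs over the lifetime of the process. Using left limits in the intensity, as \cite{FZ} does, leaves this integral unchanged.

Two conventions of the model follow from \eqref{eq:intensity}. Almost surely no profit arrives when $X_{t-}=0$: take $H_t=1_{\{X_{t-}=0\}}$. Also, every wait almost surely ends in a profit or in ruin. This is clear if $\rho(0)>0$, and if $\lambda(0)>0$ then $H=1_{(\tau_n,\tau_{n+1}]}$ bounds the mean wait by $1/\lambda(0)$.

Let $Z_n:=X_{\tau_n-}$ and $W_n:=X_{\tau_n}$ be the wealth just before and just after the $n$-th profit, with $W_0=x$ and with $Z_n=W_n=0$ if $\tau_n=\infty$. Then, up to null sets,
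\begin{equation}\label{eq:chain}
W_n=(Z_n+Y_n)1_{\{Z_n>0\}},\qquad \{W_n=0\}\uparrow\{\tau^C<\infty\}\quad\text{as $n\to\infty$}.
\end{equation}

\section{Minimizing the Probability of Ruin}\label{sec:min}

The admissible class $\mathcal C$ of \cite{FZ} consists of the bounded strategies, and the value function is
\begin{equation}
V(x):=\inf_{C\in\mathcal C}\P(\tau^C<\infty\mid X_0=x).
\end{equation}
The following is Theorem~1 of \cite{FZ}, with unbounded strategies allowed as well.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $C^*$ be a Borel function with
\begin{equation}\label{eq:argmin}
C^*(u)\in\argmin_{c\ge0}\frac{\rho(u)+c}{F(u,c)}\qquad\text{for all $u>0$}.
\end{equation}
Then, for every initial wealth $x>0$ and every strategy $C$, the feedback strategy $C^*_t=C^*(X_{t-})$ satisfies
\begin{equation}
\P(\tau^{C^*}<\infty)\le\P(\tau^{C}<\infty).
\end{equation}
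In particular, it attains $V(x)$ whenever it belongs to $\mathcal C$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $h(u):=\max_{c\ge0}F(u,c)/(\rho(u)+c)$ for $u>0$, so that
\begin{equation}\label{eq:h}
F(u,c)\le h(u)(\rho(u)+c),\qquad\text{with equality for $c=C^*(u)$}.
\end{equation}
Since $\rho(u)h(u)=\max_c F(u,c)/(1+c/\rho(u))$ is nondecreasing, $h$ is Borel and locally bounded on $(0,\infty)$. Fix $z>0$ and let $g(w):=\exp\left(-\int_z^{w\vee z}h(u)\,du\right)$. This function is nonincreasing, equals $1$ on $[0,z]$, and has $g'=-hg$ a.e.\ on $(z,\infty)$.

Take $H_t:=g(X_{t-})1_{\{X_{t-}>z,\ \tau_n<t\le\tau_{n+1}\}}$. By \eqref{eq:intensity} and \eqref{eq:h},
\begin{align*}
\E\left[g(Z_{n+1})1_{\{Z_{n+1}>z\}}\right]
&=\E\int H_t\,F(X_t,C_t)\,dt\\
&\le\E\int H_t\,h(X_t)(\rho(X_t)+C_t)\,dt
=\E\left[g(Z_{n+1})-g(W_n)\right].
\end{align*}
The last equality is the substitution $u=X_t$, as the wealth falls from $W_n$ to $Z_{n+1}$ at speed $\rho(X_t)+C_t$. Since $g=1$ on $[0,z]$, rearranging gives
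\begin{equation}\label{eq:key}
\P(Z_{n+1}\le z)\ge\E[g(W_n)],\qquad\text{with equality for $C=C^*$}.
\end{equation}

Mark the variables of the strategy $C^*$ with a star. For nonnegative $U$ and $U'$, write $U\preceq U'$ if $\P(U\le z)\ge\P(U'\le z)$ for all $z>0$, or equivalently if $\E f(U)\ge\E f(U')$ for all bounded nonincreasing $f$. We have $W_0=W_0^*=x$. If $W_n\preceq W_n^*$, then for each $z>0$,
\[
\P(Z_{n+1}\le z)\ge\E[g(W_n)]\ge\E[g(W_n^*)]=\P(Z_{n+1}^*\le z).
\]
So $Z_{n+1}\preceq Z_{n+1}^*$. The next profit is independent of this level and $u\mapsto(u+y)1_{\{u>0\}}$ is nondecreasing, so \eqref{eq:chain} gives $W_{n+1}\preceq W_{n+1}^*$. By induction, $\P(W_n=0)\ge\P(W_n^*=0)$ for all $n$. Now let $n\to\infty$ in \eqref{eq:chain}.
\end{proof}

The remaining remarks and examples are not used in the proof.

\begin{remark}
The feedback strategy is well defined without any continuity of $C^*$. Between profits, the fall from $w$ to $z>0$ takes time $\int_z^w du/(\rho(u)+C^*(u))$, which determines the path. It accumulates the finite intensity $\int_z^w h(u)\,du$, so the process can be built one profit at a time. Thus $g(w)$ is the familiar probability that, under $C^*$, the wealth falls from $w$ to $z$ before the next profit.
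\end{remark}

\begin{remark}
Measurability of $C^*$ is implicit in \cite{FZ}, and it costs nothing. The wealth spends zero time in any Lebesgue null subset of $(0,\infty)$, so the proof needs \eqref{eq:argmin} only for almost every $u$. Suppose the minimum exists at every $u>0$. The pairs $(u,c)$ giving equality in \eqref{eq:h} form a Borel set with nonempty sections. Such a set has a Lebesgue measurable selection by the Jankov--von Neumann theorem \cite[Theorem~18.1]{Kechris}, and this selection agrees almost everywhere with a Borel function.
\end{remark}

\begin{remark}
The condition $\rho(0)+\lambda(0)>0$ cannot be dropped. For $\rho(u)=u$ and $F(u,c)=u+2\min(c,1)$, the minimizer is $C^*\equiv1$, and it leads to ruin with probability at least $e^{-2x}$. Under $C\equiv0$ the wealth decays exponentially between profits and never reaches $0$.
\end{remark}

\subsection{A State-Dependent Example}\label{sec:example}

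Take $F(x,c)=\lambda(x)+\delta(x)\sqrt c$, where $\rho$, $\lambda$ and $\delta$ are positive and nondecreasing. This is the power model of \cite{FZ} with exponent $1/2$. The quadratic $h(\rho+s^2)-\lambda-\delta s$ in $s=\sqrt c$ has a double root when
\begin{equation}
h=\frac{\lambda+\sqrt{\lambda^2+\rho\delta^2}}{2\rho},
\qquad\text{and then}\qquad
C^*=\frac{\delta^2}{4h^2}\le\rho .
\end{equation}
If $\rho$ is bounded, Theorem~\ref{thm:main} shows that this $C^*$ attains $V$. When $\rho$ is continuous, every jump of $\lambda$ or $\delta$ is a jump of $h$. The time-changed drift $-1/h$ is then discontinuous, so the Lipschitz comparison of \cite{BB} would not apply, while the proof above is unaffected.

\subsection{The State-Independent Case}\label{sec:indep}

For $a>0$, let $\beta(a)$ be the largest nonnegative root of $\beta=a(1-\E[e^{-\beta Y_1}])$. It is classical that the uncontrolled model with constant cost $\rho$ and constant intensity $a\rho$ has ruin probability $e^{-\beta(a)x}$; see \cite[Theorem~3.12]{Kyprianou}. This gives the value function found in \cite{FZ}, whether or not a minimizer exists.

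\begin{corollary}\label{cor:indep}
Suppose that $\rho(\cdot)\equiv\rho>0$ and $F(x,c)=F(c)>0$, and that $h:=\sup_{c\ge0}F(c)/(\rho+c)$ is finite. Then $V(x)=e^{-\beta(h)x}$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:indep}]
The proof of Theorem~\ref{thm:main} needs only that the intensity of the starred process is $h$ times its cost rate. Taking for it the uncontrolled model with cost $1$ and intensity $h$ gives $V(x)\ge e^{-\beta(h)x}$. Conversely, the constant strategy $c$ has ruin probability $e^{-\beta(a)x}$ with $a=F(c)/(\rho+c)$, and $a$ can be taken arbitrarily close to $h$. Finally, $\beta(\cdot)$ is continuous, because $(1-\E[e^{-\beta Y_1}])/\beta$ is continuous and strictly decreasing to $0$ on $\beta>0$.
\end{proof}

\end{document}
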